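# What Trading Rules Can See: Identifying a Market from the Losses of Moving-Average Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario generator can be trained or validated by matching the loss distributions of benchmark trading strategies. The usual dynamic benchmarks, mean-reversion and trend-following rules, use current prices and moving averages but do not consult the clock. We determine exactly when the loss distributions of such rules identify a Brownian market with unknown covariance and unknown path-dependent drift. With $M$ assets and $m$ exponential moving averages, they do so if and only if $M+2m\ge4$. With one asset and general moving averages, they fail if and only if the averaging kernel is a single exponential on an initial interval longer than half the horizon. In particular, one simple moving average suffices exactly when its window is at most half the horizon. When identification fails, a generator can match every benchmark exactly and still understate the Value-at-Risk and Expected Shortfall of holding an asset until a fixed time. Two exponential averages also identify stochastic volatility models among all continuous semimartingales.

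## 1 Testing scenario generators with trading rules

A trading strategy turns a distribution of price paths into a one-dimensional distribution of profit and loss (PnL). The Tail-GAN method of Cont, Cucuringu, Xu and Zhang [2022] uses these projections to train a scenario generator, by matching the Value-at-Risk (VaR) and Expected Shortfall (ES) of benchmark strategies. It is motivated by a proposition in Section 3.1 of that paper: the PnL distributions of *all* self-financing strategies determine the law of the path. Buy-and-hold portfolios see only terminal prices, so the authors add mean-reversion and trend-following strategies to capture temporal dependence.

There is a gap between the proposition and these benchmarks. For a known initial price, the proposition follows from the Cramér–Wold theorem applied to deterministic trading schedules, which use calendar time and nothing else. A technical trading rule does not use calendar time at all. It applies the same function of prices and moving averages throughout the day, and only its final PnL is recorded.

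*Do the loss distributions of such rules determine the market, and which moving averages are needed?*

### 1.1 Contributions

**Identification.** We answer this question for any number of assets and any finite family of moving averages whose kernels have bounded variation and give some weight to recent prices. Theorems 3.1 and 4.1 give a necessary and sufficient condition. For a horizon $T$, the standard cases are as follows.

| Assets | Moving averages available | Market identified? |
|---|---|---|
| 1 | none, or one exponential | no |
| 1 | two exponential, with different rates | yes |
| 1 | one simple, with window $w$ | if and only if $w\le T/2$ |
| 1 | one linearly weighted | yes |
| 2 or 3 | none | no |
| 2 or 3 | at least one | yes |
| 4 or more | any, or none | yes |

With two exponential averages, identification extends to stochastic volatility, and the competing model may be any continuous semimartingale (Theorem 3.2).

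**Hidden risk.** In every negative case we construct a generator that matches all the benchmarks and understates the tail risk of a deterministic strategy. With at most three assets and no average, or one asset and one exponential average, the failure is more severe. A strategy can be almost riskless in one market and lose nearly one unit with high probability in another, although no rule distinguishes the two (Theorem 4.2).

### 1.2 Related literature

Asadi and Li [2026] replace the fixed benchmarks of Tail-GAN by an adversarially chosen policy. Our negative results also apply to such an adversary if it is confined to the rules studied here. Processes that imitate Brownian marginals are constructed by Föllmer, Wu and Yor [2000] and Beiglböck et al. [2021]. Here the quantities to be imitated are stochastic integrals.

The closest probabilistic work concerns recovering a Brownian path from partial information. Le Jan and Qian [2013] recover it from all its iterated integrals. Warren and Yor [1998] study a one-dimensional path conditioned on its local times. Pemantle et al. [2001] and Zhao and Zhao [2026] study what angular occupation measures reveal. Pemantle et al. also note that in dimension three a loop can be reversed without changing the occupation measure. Reversal changes trading gains, so it does not serve our purpose.

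Without moving averages, our threshold $M=4$ is the classical threshold for double points [Dvoretzky, Erdős and Kakutani, 1950]. The main contribution is the classification with moving averages, where the observed process is driven by degenerate noise and is in general not Markov. We know of no earlier result of this kind.

Two ideas in the proofs are borrowed. The first is to exchange segments between interleaved repeats, as Ukkonen [1992] does for strings. Related rewirings of Brownian loops appear in Werner [2016] and Lehmkuehler, Qian and Werner [2024]. The second is to cover the range of a Gaussian field at scales where it oscillates unusually little, following Talagrand [1998] and Dalang, Mueller and Xiao [2017].

### 1.3 Outline

Section 2 defines the rules and the market models. Section 3 states the identification results, and Section 4 states their converse and its consequences for tail risk. Proofs are in Appendix A.

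## 2 Trading rules and loss distributions

### 2.1 Moving averages and trading rules

Let $\Omega$ be the space of continuous paths $X:[0,T]\to\mathbb R^M$ with $X_0=0$. Here $X_t$ is the price change since the open, and we put $X_t=0$ for $t<0$. The trader also observes $m\ge0$ moving averages,
$$A_t=\int_0^t k(u)X_{t-u}\,du\in\mathbb R^m .$$

**Assumption 2.1.** The kernel $k:[0,T]\to\mathbb R^{m\times M}$ is right-continuous and of bounded variation. If $m\ge1$, it does not vanish identically on any interval $[0,\delta]$ with $\delta>0$.

We call $S_t=(X_t,A_t)$ the *state*. A *rule* is a bounded continuous function $f:\mathbb R^{M+m}\to\mathbb R^M$. Its gain is the Itô integral
$$\Pi(f)=\int_0^T f(S_t)\cdot dX_t .$$

When $M=1$ and $m\ge1$, define the *exponential span* of the kernel by
$$h(k)=\sup\{h\in[0,T]:\ k(u)=k_0e^{-\lambda u}\text{ on }[0,h)\text{ for some }k_0\in\mathbb R^m,\ \lambda\in\mathbb R\}.$$

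**Example 2.2.** An exponential average has $k(u)=\lambda e^{-\lambda u}$ with $\lambda>0$, so $h(k)=T$. Two exponential averages with different rates give $h(k)=0$. A simple average has $k=w^{-1}\mathbf 1_{[0,w)}$ and $h(k)=\min(w,T)$. A linearly weighted average has $k(u)=2w^{-2}(w-u)^+$ and $h(k)=0$.

### 2.2 Indistinguishable markets

Let $\mathbb W_\Sigma$ be the law of Brownian motion with positive definite covariance $\Sigma$. Let $\mathcal B$ be the set of laws on $\Omega$ that are absolutely continuous with respect to some $\mathbb W_\Sigma$. This class allows any adapted drift with square-integrable paths.

For two laws under which $X$ is a semimartingale, write $\mathbb P\approx\mathbb Q$ if $\Pi(f)$ has the same distribution under both, for every rule $f$. No training criterion based on the loss distributions of rules can then tell them apart.

We apply VaR and ES to gains: $\mathrm{VaR}_\alpha(G,\mathbb P)$ is the lower $\alpha$-quantile of $G$, and
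$$\mathrm{ES}_\alpha(G,\mathbb P)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u(G,\mathbb P)\,du=\max_{x}\Big\{x-\frac1\alpha\mathbb E_{\mathbb P}(x-G)^+\Big\}.\tag{1}$$
The maximum is attained at $\mathrm{VaR}_\alpha$ [Rockafellar and Uryasev, 2002]. Larger values mean less risk.

## 3 When loss distributions identify the market

**Theorem 3.1 (Identification).** *Suppose that one of the following holds:*

1. *$M\ge4$;*
2. *$M\ge2$ and $m\ge1$;*
3. *$M=1$, $m\ge1$ and $h(k)\le T/2$.*

*If $\mathbb P,\mathbb Q\in\mathcal B$ and $\mathbb P\approx\mathbb Q$, then $\mathbb P=\mathbb Q$.*

The proof (Appendix A.3) first extracts from the gains the time that the state spends in each set. In cases 1 and 2 the state never repeats, and this determines the path.

In case 3 the curve $(X,A)$ may cross itself. However, the gains also reveal the velocity $\dot A$ along the curve, and this resolves every crossing that occurs after time $h=h(k)$. We thus recover the path on $[h,T]$. During that period the moving average carries a delayed record of the path on $[0,T-h]$. The two intervals cover the horizon exactly when $h\le T/2$.

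With two exponential averages, much less needs to be assumed about either model.

**Theorem 3.2 (Stochastic volatility).** *Suppose that $A$ includes two exponential averages of the first asset with different rates. Let $\mathbb P\ll\mathbb P_0$, where under $\mathbb P_0$ the process $X$ is a local martingale and $X^1$ has the law of*
$$H_t+\int_0^t\sigma_u\,d\beta_u .$$
*Here $H$ and $\sigma>0$ are continuous processes, and $\beta$ is a Brownian motion independent of $(H,\sigma)$. If $\mathbb Q$ is any semimartingale law on $\Omega$ with $\mathbb Q\approx\mathbb P$, then $\mathbb Q=\mathbb P$.*

The term $H$ allows correlation between price and volatility. The proof is in Appendix A.4.

## 4 Tail risk that trading rules cannot see

Theorem 3.1 leaves two cases:

- **(N1)** $m=0$ and $M\le3$. In this case put $h=T$.
- **(N2)** $M=1$, $m\ge1$ and $h=h(k)>T/2$.

**Theorem 4.1 (Failure of identification).** *Assume (N1) or (N2). Let $\mathbb P$ be equivalent to some $\mathbb W_\Sigma$, let $t\in(T-h,h)$, and let $\alpha\in(0,1)$. There is a law $\mathbb Q\approx\mathbb P$ with $\frac12\le d\mathbb Q/d\mathbb P\le\frac32$ such that*
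$$\mathrm{VaR}_\alpha(X^1_t,\mathbb Q)>\mathrm{VaR}_\alpha(X^1_t,\mathbb P).$$
*If $X_t^1$ is $\mathbb P$-integrable, the same $\mathbb Q$ satisfies $\mathrm{ES}_\alpha(X^1_t,\mathbb Q)>\mathrm{ES}_\alpha(X^1_t,\mathbb P)$.*

The conditions of Theorem 3.1 are therefore necessary. The proof (Appendices A.5 and A.6) uses paths whose state visits two points in the order $x,y,x,y$. Exchanging the two passages from $x$ to $y$ changes the path but no rule's gain. The main estimate shows that both paths can be sampled from absolutely continuous laws.

When $h=T$, the rules miss a continuous random variable under every model.

**Theorem 4.2 (A hidden risk factor).** *Assume (N1), or (N2) with $h=T$.*

1. *For every $\mathbb P\in\mathcal B$ there is a function $U$ of the path which, under $\mathbb P$, is uniform on $[0,1]$ and independent of the family of all gains $\Pi(f)$. Hence $g(U)\,\mathbb P\approx\mathbb P$ for every probability density $g$ on $[0,1]$.*
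2. *Let $\mathbb P=\mathbb W_\Sigma$ and $\varepsilon>0$. There are a law $\mathbb Q\approx\mathbb P$ with bounded positive density and a bounded predictable strategy with finitely many trading dates, whose gain $G$ satisfies*
$$\mathbb E_{\mathbb P}|G|\le\varepsilon,\qquad \mathbb E_{\mathbb Q}|G+1|\le\varepsilon .$$

By (1), the ES in part 2 is within $\varepsilon/\alpha$ of $0$ under $\mathbb P$, and within $\varepsilon/\alpha$ of $-1$ under $\mathbb Q$.

**Remark 4.3 (Discrete rebalancing).** The exchange needs exact repeats of the state, which may be absent on a time grid. The obstruction then appears as an instability. Let $\mathbb P=\mathbb W_\Sigma$, and let $\mathbb Q\approx\mathbb P$ have bounded density. Since $\mathbb E_{\mathbb P}|S_t-S_s|^2\le C|t-s|$, rebalancing an $L$-Lipschitz rule on a grid of mesh $\Delta$ changes its gain by $O(L\sqrt\Delta)$ in $L^2$ under both laws. Its two ES values therefore differ by $O(L\sqrt\Delta/\alpha)$, uniformly over such rules. The discrepancy in Theorem 4.1 does not depend on $\Delta$.

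## 5 Conclusion

Whether technical trading rules can validate a scenario generator depends on the number of assets and on the shape of the moving averages. For one asset, no collection of rules based on the price and one exponential average is sufficient. A second exponential average, or a simple average over at most half the horizon, removes the obstruction.

The negative results apply to every subfamily of rules and every criterion based on their loss distributions. The positive results use all rules and their full loss distributions. We do not obtain rates for finitely many rules or finite samples.

## A Technical proofs

Besides standard stochastic calculus, we use three known results.

- **Gaussian correlation inequality** [Royen, 2014]. A centered Gaussian measure $\gamma$ on a separable Banach space satisfies $\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2)$ for closed symmetric convex sets $K_1,K_2$.
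- **Zero–one law** [Bogachev, 1998, §2.5]. A Borel set invariant under all Cameron–Martin shifts has Wiener measure $0$ or $1$.
- **Titchmarsh's theorem** [Hörmander, 1983, §4.3]. Nonzero compactly supported distributions on $\mathbb R$ satisfy $\inf\operatorname{supp}(u*v)=\inf\operatorname{supp}u+\inf\operatorname{supp}v$.

The *occupation measure* of a continuous path $Z$ is $\int_0^T\delta_{Z_t}\,dt$. Its support is the range of $Z$.

### A.1 Information carried by the gains

**Lemma A.1.** *Let $\mathbb P\approx\mathbb Q$ and fix countably many rules. There is a coupling $X\sim\mathbb P$, $X'\sim\mathbb Q$ under which each of these rules almost surely has the same gain on $X$ and $X'$.*

*Proof.* Rules form a vector space and $\Pi$ is linear. By the Cramér–Wold theorem, the sequence of gains has the same law under $\mathbb P$ and $\mathbb Q$. Sample this sequence, and then sample $X$ and $X'$ from their conditional laws given it. ∎

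Let $\chi(x)=\cos(\pi x/2)\mathbf 1_{|x|\le1}$ and $\chi_{n,j}(x,a)=\chi(nx^1-j)$, so that $\sum_{j\in\mathbb Z}\chi_{n,j}^2=1$. Let $e_1$ be the first coordinate vector.

**Lemma A.2.** *Let $\mathbb P$ be absolutely continuous with respect to a law under which $X$ is a local martingale. For bounded continuous $g:\mathbb R^{M+m}\to\mathbb R$,*
$$\sum_j\Pi(g\chi_{n,j}e_1)^2\longrightarrow\int_0^Tg(S_t)^2\,d\langle X^1\rangle_t\quad\text{in probability}.$$

*Proof.* We may work under the local martingale law and, by stopping, assume that $X^1$ and $\langle X^1\rangle$ are bounded. Put $N_j=\int (g\chi_{n,j})(S)\,dX^1$. The difference between the two sides is $2\sum_j\int_0^TN_j\,dN_j$.

At most two of the $\chi_{n,j}$ are nonzero at any point. By the Itô isometry and the Burkholder–Davis–Gundy inequality, the second moment of the difference is at most
$$8\sum_j\mathbb E\int_0^TN_j^2\,d\langle N_j\rangle\le C\sum_j\mathbb E\langle N_j\rangle_T^2\le C\,\mathbb E\iint\mathbf 1_{|X^1_s-X^1_t|\le2/n}\,d\langle X^1\rangle_s\,d\langle X^1\rangle_t .$$
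This tends to zero, because the occupation times formula shows that $d\langle X^1\rangle$ charges no level set of $X^1$. ∎

### A.2 Absence of double points

In this subsection we work under $\mathbb W_\Sigma$. A *filter* is a process $\int_{[0,T]}X_{t-u}\cdot\mu(du)$, where $\mu$ is a finite vector measure. It equals $\int_0^tK(t-u)\cdot dX_u$, where $K(u)=\mu([0,u])$ is its *response* and $K=0$ on $(-\infty,0)$.

The coordinates of $X$ and $A$ are filters. By Fubini's theorem, $A$ is continuously differentiable, and
$$V_t:=\dot A_t=\int_{[0,T]}dk(u)\,X_{t-u},\qquad k(0-):=0.$$
The responses of $A$ and $V$ are $\int_0^uk$ and $k(u)$.

Suppose that a filter has an increment of zero variance between times $s<t$. Then $K(u)=K(u-(t-s))$ for almost every $u\in[0,t]$, and iteration gives $K=0$ almost everywhere on $[0,t]$. This proves:

**(ND)** *If the responses of a vector $Z$ of filters are linearly independent in $L^2[0,t]$, then $Z_t-Z_s$ is nondegenerate for every $s\in[0,t)$.*

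**Lemma A.3.** *Let $Z$ consist of $r$ filters, the first being $X^1$, followed by $\ell$ coordinates of $A$. Let $I\subset\{0\le s<t\le T\}$ be a closed square with sides parallel to the axes ($p=2$), or a closed segment with $t$ fixed ($p=1$). Suppose that $Y(s,t)=Z_t-Z_s$ is nondegenerate on $I$ and that $r/2+\ell\ge p$. Then $Y$ almost surely has no zero in $I$.*

*Proof.* **Step 1: reduction to a volume estimate.** Fix $z_0\in I$, put $\xi=Y(z_0)$, and let
$$g(z)=\operatorname{Cov}(Y(z),\xi)\operatorname{Cov}(\xi)^{-1}.$$
The Brownian covariance is Lipschitz, so $g$ is Lipschitz, and $g(z_0)$ is the identity. By compactness, we may replace $I$ by a cube of side at most one, containing $z_0$, on which $g$ is invertible.

Put $\Psi=g^{-1}Y$. The field $\xi-\Psi=-g^{-1}(Y-g\xi)$ is independent of $\xi$. Moreover, $Y$ has a zero exactly when $\xi$ belongs to the range of this field. Since $\xi$ has a density, it suffices to prove that $\Psi(I)$ almost surely has volume zero.

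Let $B\subset I$ be a cube of side $\varepsilon$. For $z,z'\in B$,
$$g(z')(\Psi(z)-\Psi(z'))=Y(z)-Y(z')+(g(z')-g(z))\Psi(z).$$
The last term is bounded by $C\varepsilon\|X\|_\infty$, and so are the oscillations of the last $\ell$ coordinates of $Y$. Hence
$$\operatorname{vol}\Psi(B)\le C\varepsilon^p\,\Theta_B,\qquad \Theta_B=\|X\|_\infty^\ell\prod_{i\le r}\big(\varepsilon^{-1/2}\operatorname{osc}_BY^i+\varepsilon^{1/2}\|X\|_\infty\big).\tag{2}$$
By Minkowski's inequality, $\varepsilon^{-1/2}\operatorname{osc}_BY^i$ is bounded in each $L^q$, $q<\infty$, uniformly in $B$. Thus $\Theta_B$ is uniformly bounded in $L^2$.

**Step 2: scales of small oscillation.** Fix $z\in I$, and let $B_n(z)$ be nested dyadic subcubes containing $z$, with sides $\varepsilon_n$. For $\eta>0$ put
$$O_n=\varepsilon_n^{-1/2}\max\Big\{\eta^{-1}\operatorname{osc}_{B_n(z)}Y^1,\ C_0^{-1}\max_{2\le i\le r}\operatorname{osc}_{B_n(z)}Y^i\Big\}.$$
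Choose $C_0$, independently of $n$ and $\eta$, so that the second entry is at most $\varepsilon_n^{1/2}$ with probability at least $1/2$. By Brownian scaling, the first entry is at most $\varepsilon_n^{1/2}$ with probability at least some $q(\eta)>0$. The correlation inequality gives $\mathbb W_\Sigma(O_n\le1)\ge q(\eta)/2$.

The event $\{\liminf_nO_n\le1\}$ therefore has positive probability. It is invariant under Cameron–Martin shifts, because a filter of a Cameron–Martin path has modulus of continuity $o(\sqrt\varepsilon)$. So it has probability one. Letting $\eta\downarrow0$ gives $\liminf_n\Theta_{B_n(z)}=0$ almost surely.

**Step 3: covering.** Call a dyadic cube $B$ good if $\Theta_B\le\eta$. Cover $I$ by the maximal good cubes of generation at most $n$ and the remaining cubes of generation $n$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{vol}\Psi(I)\le C\eta+C\int_I\mathbb W_\Sigma\Big(\min_{j\le n}\Theta_{B_j(z)}>\eta\Big)^{1/2}dz .$$
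Let $n\to\infty$, using Step 2, and then let $\eta\downarrow0$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: reduction to at most one average.** It suffices to prove identification for a subclass of rules. In case 1, discard all the averages. In cases 2 and 3, replace $A$ by a scalar combination $b^\top A$. For almost every $b\in\mathbb R^m$, the kernel $b^\top k$ satisfies Assumption 2.1.

In case 3 we also need $h(b^\top k)\le h(k)$. A linear relation between $1$, $\int_0^u b^\top k$ and $b^\top k$ on $[0,t]$ forces $b^\top k$ to be an exponential on $[0,t)$, possibly zero. If this held for every $b$, the nonzero components of $k$ would be exponentials with a common rate, and $t\le h(k)$. So for $t>h(k)$, the Gram determinant of these three functions is a nonzero polynomial in $b$. Almost every $b$ avoids its zeros for all rational $t\in(h(k),T]$, and such a $b$ has the required property.

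From now on $m=1$ in cases 2 and 3.

**Step 2: no double points.** Define
$$Z=X\ \text{ in case 1},\qquad Z=(X,A)\ \text{ in case 2},\qquad Z=(X,A,V)\ \text{ in case 3}.$$
Put $h=0$ in cases 1 and 2, and $h=h(k)$ in case 3.

The responses of $(X,A)$ are linearly independent on every $[0,t]$ with $t>0$. Indeed, those of $X$ are constant, while that of $A$ is continuous, starts at zero and is not identically zero. In case 3, Step 1 shows that the responses of $Z$ are independent for $t>h$. In every case $r/2+\ell\ge2$. By (ND), Lemma A.3 and absolute continuity, the following holds almost surely under both $\mathbb P$ and $\mathbb Q$:
$$Z_s\ne Z_t\qquad\text{whenever }0\le s<t\le T\text{ and }t>h.\tag{3}$$

**Step 3: the occupation measure of $S$.** Fix a countable set $\mathcal D\subset C_c^\infty(\mathbb R^{M+m})$ that is uniformly dense in $C_0(\mathbb R^{M+m})$. Apply Lemma A.1 to the rules $g\chi_{n,j}e_1$ with $g\in\mathcal D$. In case 3, include also the constant rule $1$ and the rules $\partial_xF_g$, where $F_g(x,a)=\int_0^ag(x,y)\,dy$. Primes will denote quantities computed from $X'$.

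By Lemma A.2,
$$\int_0^T\delta_{S_t}\,d\langle X^1\rangle_t=\int_0^T\delta_{S'_t}\,d\langle X'^1\rangle_t.\tag{4}$$
Each bracket is a positive constant times $t$, and the constants agree by comparing total masses. So $S$ and $S'$ have the same occupation measure $\nu$.

**Step 4: the occupation measure of $Z$ in case 3.** Let $\nu_V=\int_0^T\delta_{S_t}V_t\,dt$. Itô's formula gives
$$\int g\,d\nu_V=F_g(S_T)-\Pi(\partial_xF_g)-\frac12\int_0^T\partial_x^2F_g(S_t)\,d\langle X\rangle_t .$$
The constant rule gives $X_T=X_T'$. Together with (4), this yields
$$\int g\,d(\nu_V-\nu_V')=\int_{A_T'}^{A_T}g(X_T,y)\,dy\qquad(g\in\mathcal D).$$
Thus $\nu_V-\nu_V'$ is carried by the line $\{x=X_T\}$. Brownian motion spends zero time at every level, so neither measure charges this line. Hence $\nu_V=\nu_V'$.

Now apply Lemma A.3 to $S$ with $p=r=\ell=1$. For each fixed $t>0$, almost surely $t$ is the first time at which $S$ visits $S_t$. By Fubini's theorem, almost surely this holds for almost every $t$.

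Let $\psi(z)$ be the value of $V$ at the first visit of $S$ to $z$. This is a Borel function on the range of $S$, and $V_t=\psi(S_t)$ for almost every $t$. Hence $\psi=d\nu_V/d\nu$. The same holds for $X'$, so $\psi=\psi'$ $\nu$-almost everywhere. Consequently $Z$ and $Z'$ have the same occupation measure, namely the image of $\nu$ under $z\mapsto(z,\psi(z))$.

**Step 5: reconstruction when $h=0$.** By (3), $Z$ and $Z'$ are injective. They have the same range and both start at zero. So $Z'=Z\circ\theta$ for an increasing homeomorphism $\theta$ of $[0,T]$. Equality of the occupation measures forces $\theta$ to preserve Lebesgue measure. Hence $\theta$ is the identity and $X=X'$.

**Step 6: reconstruction when $0<h\le T/2$.** Write $k(u)=k_0e^{-\lambda u}$ on $[0,h)$, and set
$$R=V-k_0X+\lambda A.$$
The response of $R$ is $\kappa(u)=k(u)-k_0+\lambda\int_0^uk$. It vanishes on $[0,h)$ and on no longer initial interval. Thus $R=X*d\kappa$ on $[0,T]$, and $\inf\operatorname{supp}d\kappa=h$.

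The process $R$ vanishes on $[0,h]$. For $t>h$, $R_t$ has a density, so $R_t\ne0$ for almost every $t>h$. Split the occupation measure of $Z$ into its parts on and off the hyperplane $\{v-k_0x+\lambda a=0\}$. These parts are the occupation measures of $Z$ over $[0,h]$ and over $[h,T]$. Each therefore agrees with its counterpart for $Z'$.

By (3), the supports of the two parts meet only at $Z_h$, so $Z_h=Z_h'$. Step 5, applied on $[h,T]$, now gives $Z=Z'$ there. In particular, $R=R'$ on all of $[0,T]$.

The continuous function $D=X-X'$, extended by zero, is supported in $[0,h]$, and $D*d\kappa$ vanishes on $(-\infty,T]$. If $D\ne0$, Titchmarsh's theorem gives
$$T\le\inf\operatorname{supp}(D*d\kappa)=\inf\operatorname{supp}D+h<2h\le T,$$
a contradiction. So $X=X'$ almost surely, and $\mathbb P=\mathbb Q$. ∎

### A.4 Proof of Theorem 3.2

Keep only the two exponential averages $A^1,A^2$, with rates $\lambda_1\ne\lambda_2$. On every path, $\dot A^1=v(S)$, where $v(x,a)=\lambda_1(x^1-a^1)$.

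**Step 1: properties of $\mathbb P$.** It suffices to work under $\mathbb P_0$, conditionally on $(H,\sigma)$. The increment of $(X^1,A^1,A^2)$ from $s$ to $t$ is then Gaussian. Its covariance is at least $\min\sigma^2$ times the covariance in the Brownian case. The responses $1$, $1-e^{-\lambda_1u}$ and $1-e^{-\lambda_2u}$ are independent. By (ND), the increment has a density that is bounded uniformly on compact subsets of $\{s<t\}$.

Let $\varpi(\varepsilon)$ be $\varepsilon^{1/4}$ plus the modulus of continuity of $H$. Restrict to the event that $A^1,A^2$ are $L$-Lipschitz and $X^1$ has modulus at most $L\varpi$. These events exhaust the probability as $L\to\infty$.

Cover a compact subset of $\{s<t\}$ by $O(\varepsilon^{-2})$ squares of side $\varepsilon$. A zero of the increment in one square forces its value at a corner into a box of volume $O(\varepsilon^2\varpi(\varepsilon))$. The probability of a zero is therefore $O(\varpi(\varepsilon))$, which tends to zero. So $S$ is almost surely injective.

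The existence of these densities also shows that $v(S_t)\ne0$ for almost every $t$, and that $X^1$ is constant on no interval. In particular, $\langle X^1\rangle$ is strictly increasing.

**Step 2: inclusion of ranges.** For each open ball $B$ with rational center and radius, choose a bounded continuous $g$ with $\{g\ne0\}=B$. Apply Lemma A.1 to all the rules $g\chi_{n,j}e_1$. If $S'$ avoids $B$, the corresponding gains vanish. Lemma A.2, applied under $\mathbb P$ only, then shows that $S$ avoids $B$. So the range of $S$ is contained in that of $S'$.

**Step 3: the average measures time.** Let $N(z)$ and $N'(z)$ count the visits of $S$ and $S'$ to $z$. Steps 1 and 2 give $N\le N'$. By the area formula for $A^1$, the occupation measure of $S$ satisfies, for Borel sets $B$,
$$\nu(B)=\int_{\mathbb R}\ \sum_{\substack{z=(x,a)\in B\\ a^1=y,\ v(z)\ne0}}\frac{N(z)}{|v(z)|}\,dy .$$
The same expression with $N'$ is at most $\nu'(B)$. Both measures have mass $T$, so $\nu=\nu'$. Moreover, for almost every $y$, we have $N'(z)=N(z)$ at all $z$ with $a^1=y$ and $v(z)\ne0$.

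The ranges therefore agree, and $S'=S\circ\theta$ for a continuous measure-preserving map $\theta$ with $\theta(0)=0$. Such a map is constant on no interval. If it were not injective, it would take every value in some interval at least twice. On a subinterval $v(S)$ has no zero, so $A^1$ sweeps out an interval of levels $y$ at which $N'\ne N$. This is a contradiction. So $\theta$ is increasing, hence the identity, and $X=X'$. ∎

### A.5 Exchanging two segments of a path

Assume (N1) or (N2). After a linear change of coordinates we may take $\Sigma$ to be the identity. Write $\mathbb W$ for Wiener measure.

In case (N1), put $\Xi=X$. In case (N2), where $k(u)=k_0e^{-\lambda u}$ on $[0,h)$, put
$$\Xi=(X,E),\qquad E_t=\int_0^te^{-\lambda(t-u)}X_u\,du,\qquad \dot E=X-\lambda E.$$
In both cases $\Xi$ is a Gaussian Markov process with nondegenerate transitions. Its values at distinct positive times are therefore jointly nondegenerate.

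Let $\mathcal T=\{s\in\mathbb R^4:T-h<s_1<s_2<s_3<s_4<h\}$. For $s\in\mathcal T$ define
$$Y(s)=(\Xi_{s_3}-\Xi_{s_1},\ \Xi_{s_4}-\Xi_{s_2}),\qquad \mathbb W_s=\mathbb W(\,\cdot\mid Y(s)=0).$$
For a compact set $I\subset\mathcal T$ of positive volume, let $\mathbb W_I=|I|^{-1}\int_I\mathbb W_s\,ds$.

**Lemma A.4.** *The law $\mathbb W_I$ has a density in $L^2(\mathbb W)$. For fixed $I$, its norm is bounded uniformly over bounded sets of $\lambda$.*

*Proof.* By subdividing $I$, we may assume that its diameter is small.

**Step 1: local increments.** For $s,s'\in I$, write $\delta_i=s_i'-s_i$. Ignoring a null set of pairs, assume that no $\delta_i$ is zero. Put
$$\xi_i=X_{s_i'}-X_{s_i},\qquad \zeta_i=E_{s_i'}-E_{s_i}-\delta_i\dot E_{s_i}.$$
In case (N1), omit all terms involving $E$ or $\zeta_i$. Consider the Gaussian vector
$$N=\Big(\Xi_{s_1},\ \Xi_{s_2},\ Y(s),\ \big(|\delta_i|^{-1/2}\xi_i,\ |\delta_i|^{-3/2}\zeta_i\big)_{i\le4}\Big).$$
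Its first three entries form a uniformly nondegenerate block.

We have $\zeta_i=\int_{s_i}^{s_i'}(X_u-X_{s_i})\,du+O(\delta_i^2)$ in $L^2$. Up to $L^2$ errors $O(|\delta_i|^{1/2})$, the four normalized pairs are thus independent, with covariances
$$\begin{pmatrix}1&\pm1/2\\ \pm1/2&1/3\end{pmatrix}.$$
In case (N1) they are standard Gaussian vectors. Their covariances with the first block are $O(|\delta_i|^{1/2})$, since that block consists of Wiener integrals of bounded functions. For $I$ small enough, it follows that $\operatorname{Cov}N\ge c\,\mathrm{Id}$, uniformly for bounded $\lambda$.

**Step 2: a determinant bound.** Row operations of determinant one transform $(Y(s),Y(s'))$ into the vector consisting of $Y(s)$ and, for $i=1,2$,
$$\xi_{i+2}-\xi_i,\qquad(\delta_{i+2}-\delta_i)\dot E_{s_i}+\zeta_{i+2}-\zeta_i .$$
Here we used that $\dot E_{s_{i+2}}-\dot E_{s_i}$ is a linear function of $Y(s)$.

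The new vector is $LN$ for a matrix $L$ whose rows have disjoint supports. So $D(s,s'):=\det\operatorname{Cov}(Y(s),Y(s'))$ is at least a constant times the product of the squared row norms of $L$. In case (N1), since $M\le3$,
$$D^{-1/2}\le C\prod_{i=1,2}(|\delta_i|+|\delta_{i+2}|)^{-M/2}\le C\prod_{i\le4}|\delta_i|^{-3/4}.$$
In case (N2), using $a+b\ge a^{5/6}b^{1/6}$,
$$D^{-1/2}\le C\prod_{i=1,2}|\delta_i|^{-1/2}\big((\delta_{i+2}-\delta_i)^2+|\delta_i|^3\big)^{-1/2}\le C\prod_{i=1,2}|\delta_i|^{-3/4}|\delta_{i+2}-\delta_i|^{-5/6}.$$
In both cases $\iint_{I\times I}D^{-1/2}\,ds\,ds'\le C$.

**Step 3: absolute continuity.** Let $\varphi_\varepsilon$ be the centered Gaussian density with covariance $\varepsilon\,\mathrm{Id}$, and put $L_\varepsilon=\int_I\varphi_\varepsilon(Y(s))\,ds$. The quantity $\mathbb E[\varphi_\varepsilon(Y(s))\varphi_\varepsilon(Y(s'))]$ is the value at zero of a Gaussian density whose covariance determinant is at least $D(s,s')$. Hence $\mathbb EL_\varepsilon^2\le C$.

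Let $p_s$ be the density of $Y(s)$. For bounded continuous $\Phi$ on $\Omega$, Gaussian conditioning and dominated convergence give
$$\mathbb E[\Phi L_\varepsilon]\to\int_Ip_s(0)\,\mathbb W_s(\Phi)\,ds .$$
The limit is bounded in absolute value by $C\|\Phi\|_{L^2(\mathbb W)}$. So $\int_Ip_s(0)\mathbb W_s\,ds$ has an $L^2$ density of norm at most $C$. Since $p_s(0)$ is bounded below on $I$, the lemma follows. ∎

Let $\mathcal R_s:\Omega\to\Omega$ exchange the block of increments on $[s_1,s_2]$ with the block on $[s_3,s_4]$, keeping the middle block between them. Put
$$s^*=(s_1,\ s_1+s_4-s_3,\ s_1+s_4-s_2,\ s_4).$$
The map $s\mapsto s^*$ is a volume-preserving involution of $\mathcal T$. Write $I^*$ for the image of $I$.

**Lemma A.5.** *Sample $s$ uniformly from $I$, sample $X$ from $\mathbb W_s$, and let $X'=\mathcal R_sX$. Then $X\sim\mathbb W_I$ and $X'\sim\mathbb W_{I^*}$. Almost surely $X\ne X'$, and each rule almost surely has the same gain on both paths.*

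*Proof.* **Step 1: the state is rearranged.** The evolution of $\Xi$ over a block depends only on its initial value and on the increments of $X$ in that block. If $Y(s)=0$, the three blocks carry $\Xi$ from some $x$ to some $y$, then from $y$ to $x$, then from $x$ to $y$. So $\Xi'$ consists of the same pieces as $\Xi$, in a new order, and $\mathcal R_sX$ satisfies $Y(s^*)=0$.

The same rearrangement holds for $S$. Indeed, in case (N2) the difference $A_t-k_0E_t$ vanishes for $t\le h$. For $t>h$, it depends only on the path over $[0,T-h]$, which is unchanged.

**Step 2: the law of $X'$.** The linear map $\mathcal R_s$ preserves $\mathbb W$ and has inverse $\mathcal R_{s^*}$. By Step 1, the surjective linear maps $Y(s)$ and $Y(s^*)\circ\mathcal R_s$ have the same kernel. They therefore differ by an invertible matrix, and $\mathcal R_s$ maps $\mathbb W_s$ to $\mathbb W_{s^*}$.

**Step 3: the paths differ.** If $s_1<t<\min(s_2,s_2^*)$, then $X'_t=X_{s_3+t-s_1}$. Joint nondegeneracy of $\Xi$ at six distinct times shows that
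$$(X_t,X_t')\text{ has a strictly positive density under }\mathbb W_s.\tag{5}$$

**Step 4: the gains agree.** Define
$$\Pi_\varepsilon(f)=\int_0^{T-\varepsilon}f(S_u)\cdot\frac{X_{u+\varepsilon}-X_u}{\varepsilon}\,du .$$
By the stochastic Fubini theorem and the Itô isometry, $\Pi_\varepsilon(f)\to\Pi(f)$ in $L^2(\mathbb W)$. By Lemma A.4, the convergence holds in probability for both $X$ and $X'$.

By Step 1, the contributions to $\Pi_\varepsilon(f)$ on the two paths match, except when $[u,u+\varepsilon]$ contains one of the four cut points. On each path the remainder is at most $4\|f\|_\infty$ times the modulus of continuity at $\varepsilon$, which tends to zero. ∎

### A.6 Proof of Theorem 4.1

Let $\mathcal G$ be the $\sigma$-field generated by the gains. Put $v=\mathrm{VaR}_\alpha(X_t^1,\mathbb P)$ and $\Lambda=\{X_t^1\le v\}$. Since $X^1_t$ has no atoms, $\mathbb P(\Lambda)=\alpha$.

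Choose $I$ so that $s_1<t<\min(s_2,s_2^*)$ throughout $I$. By (5), the coupling of Lemma A.5 has $X\in\Lambda$ and $X'\notin\Lambda$ with positive probability. Both marginals are absolutely continuous with respect to $\mathbb P$, and any event of $\mathcal G$ depends on countably many gains. Hence $\Lambda$ is not $\mathbb P$-almost surely equal to an event of $\mathcal G$. Writing $\pi=\mathbb P(\Lambda\mid\mathcal G)$, we obtain $\mathbb E_{\mathbb P}[(1-\pi)\mathbf 1_\Lambda]>0$.

Define
$$\frac{d\mathbb Q}{d\mathbb P}=1-\frac12(\mathbf 1_\Lambda-\pi).$$
This density lies in $[\frac12,\frac32]$ and has conditional expectation one given $\mathcal G$. So $\mathbb Q\approx\mathbb P$. Moreover,
$$\mathbb Q(\Lambda)=\alpha-\tfrac12\mathbb E_{\mathbb P}[(1-\pi)\mathbf 1_\Lambda]<\alpha,$$
which gives the VaR inequality. If $X_t^1$ is integrable, then
$$\mathbb E_{\mathbb Q}(v-X_t^1)^+-\mathbb E_{\mathbb P}(v-X_t^1)^+=-\tfrac12\mathbb E_{\mathbb P}[(1-\pi)(v-X_t^1)^+]<0 .$$
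The ES inequality follows from (1). ∎

### A.7 Proof of Theorem 4.2

Choose countably many rules such that every rule is a bounded pointwise limit of a sequence of them. Let $\Gamma:\Omega\to\mathbb R^{\mathbb N}$ be a Borel version of their gains under $\mathbb W$. By the Itô isometry, every gain is almost surely a function of $\Gamma$.

**Step 1: $\Gamma$ is not injective on any Borel set $B$ with $\mathbb W(B)>0$.** Fix a compact box $I\subset\mathcal T$. Since $h=T$, we have $\tau I\subset\mathcal T$ for $0<\tau<1$. Use the coupling of Lemma A.5 for $\tau I$. After time $\tau T$, the two paths have the same increments. These increments are Brownian and independent of the past.

The rescaled process $(\tau^{-1/2}X_{\tau u},\tau^{-3/2}E_{\tau u})$ is a copy of $\Xi$ with parameter $\tau\lambda$. By Lemma A.4, both marginals of the coupling therefore have densities bounded in $L^2(\mathbb W)$, uniformly in $\tau$.

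By martingale convergence, there are events $B_\tau$, depending only on the increments after $\tau T$, with $\mathbb W(B\triangle B_\tau)\to0$ as $\tau\downarrow0$. The probability that both paths belong to $B$ is at least
$$\mathbb W(B_\tau)-2C\,\mathbb W(B\triangle B_\tau)^{1/2},$$
which is positive for small $\tau$. Almost surely the two paths are distinct and have the same value of $\Gamma$. This proves the claim.

**Step 2: construction of $U$.** Let $\mathbb P\ll\mathbb W$. Fix a Borel injection $\iota:\Omega\to[0,1]$, and let $q(\gamma,\cdot)$ be the conditional law of $\iota$ given $\Gamma=\gamma$ under $\mathbb P$. For an open interval $J$ with rational endpoints, the map $\Gamma$ is injective on the Borel set
$$\Big\{\iota\in J,\ \ q(\Gamma,\{\iota\})>\tfrac12\,q(\Gamma,J)\Big\},$$
because two atoms cannot each carry more than half the mass of $J$. By Step 1, all these sets are null.

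Every atom carries more than half the mass of some such interval containing it. Hence $q(\Gamma,\cdot)$ is almost surely atomless. It follows that $U=q(\Gamma,[0,\iota])$ is uniform conditionally on $\Gamma$, which proves part 1.

**Step 3: the strategy.** Take $\mathbb P=\mathbb W$ and $0<p<\min(1,\varepsilon/4)$. Put
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{1-p}{p}\mathbf 1_{U\le p}+\frac p{1-p}\mathbf 1_{U>p},\qquad G_0=p-\mathbf 1_{U\le p}.$$
By part 1, $\mathbb Q\approx\mathbb P$. Also $\mathbb E_{\mathbb P}G_0=0$, $\mathbb E_{\mathbb P}|G_0|\le2p$ and $\mathbb E_{\mathbb Q}|G_0+1|=2p$.

By the martingale representation theorem, $G_0$ is an $L^2(\mathbb P)$ limit of gains of bounded predictable strategies with finitely many trading dates. The density of $\mathbb Q$ is bounded, so the convergence also holds in $L^2(\mathbb Q)$. A sufficiently close approximation $G$ satisfies both inequalities of part 2. ∎
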